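# The Polynomial-Time Regret of Single-Index Bandits under Predictable Common Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for monotone single-index bandits typically need a known candidate density and a lower bound on the average link derivative. We determine what is possible with neither. Each round offers $K$ independent candidates from an arbitrary unknown distribution, translated by an observed common shift. The shift and the unknown monotone link may both change adversarially in every round. We give a polynomial-time algorithm with expected pseudo-regret
$$\mathrm{poly}(d,K,\log T)\,T^{(2K-2)/(3K-2)}.$$
The exponents are $1/2,\ 4/7,\ 3/5,\dots$, and scale parameters enter only through logarithms. Assuming that a known statistical-query barrier for noisy Gaussian halfspaces holds for all polynomial-time tests, the exponent is optimal for every $K$. Exponential time always permits square-root regret. Under this assumption, a computational gap in the exponent therefore opens exactly at three candidates. The algorithm replaces the Gaussian tangent score by a distribution-free certificate, which either bounds the ranking error of a direction or separates it from the true direction.

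## 1 Introduction

In a monotone single-index bandit, the mean reward of a candidate $x$ is $f(\theta_\star^\top x)$ for an unknown direction $\theta_\star$ and an unknown nondecreasing link $f$. Anonymous (2027) studies candidates
$$X_{t,a}=S_t+Z_{t,a},\qquad a=1,\dots,K,\tag{1}$$
with a predictable common shift $S_t$ and Gaussian residuals $Z_{t,a}$. An exact tangent moment gives polylogarithmic regret as long as the average link derivative stays above a known constant. That paper leaves open how to treat other residual laws and how to dispense with the derivative bound.

The second question is pressing because a shift replaces $f$ by $f(\theta_\star^\top S_t+\cdot)$. It can move all the variation in reward into a region that the learner rarely samples. We remove both restrictions and allow an arbitrary new monotone link in each round.

The resulting rate reflects how greedy selection samples. A candidate at quantile $u$ of the current ranking wins with probability $u^{K-1}$. The integral of the inverse propensity diverges logarithmically for $K=2$ and polynomially for $K\ge3$. Raising the propensity to $m^{K-1}$ below quantile $m$ costs about $m^K$ per round and leaves variance about $m^{2-K}$. Balancing $Tm^K$ with $\sqrt{Tm^{2-K}}$ gives $T^{\alpha_K}$, where
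$$\alpha_K=\frac{2K-2}{3K-2}.\tag{2}$$
The main difficulty is to turn this calculation into an efficient algorithm. Ranking loss is nonconvex, and the residual law may have atoms and structure at many scales.

We make three contributions.

1. We construct a polynomial-time ranking certificate that needs no density, margin or derivative lower bound (Theorem 1).
2. We use it to obtain regret $\widetilde O(\mathrm{poly}(d,K)\,T^{\alpha_K})$ for arbitrary residual laws and predictable links (Theorem 2).
3. We prove a matching conditional lower bound, which holds even with no shifts and a fixed link (Theorem 3).

## 2 Related work

**Unknown-link bandits.** Kang et al. (2026) and Liu et al. (2026) obtain square-root regret from the Stein score of a known density, given a nonvanishing mean derivative. Dey et al. (2026) use the same score for nonmonotone links. Anonymous (2027) and Arya & Ong (2026) obtain logarithmic-type rates from Gaussian tangent updates. These guarantees depend on the signal in the score and are not uniform over distributions and links.

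**General reductions.** Exp4 (Auer et al., 2002) over a net of directions has regret $\widetilde O(\sqrt{KdT})$ in our model, but takes time exponential in $d$. Regression reductions (Foster & Rakhlin, 2020) require learning the link. Even an oracle attaining the $n^{-2/3}$ squared-error rate for a fixed monotone link would give $T^{2/3}$, and $\alpha_K<2/3$ for every $K$.

**Isotonic moments and outlier removal.** Our moment is the Isotron update (Kalai & Sastry, 2009), also used as a score by Balabdaoui et al. (2019). Analyzing it through the inverse link follows Kalai & Sastry and Hu et al. (2024). The outlier removal comes from Blum et al. (1998) and Dunagan & Vempala (2004). Chen et al. (2020) use data-dependent certificates and cutting planes for noisy halfspaces. Our addition is a localization under which the isotonic moment is *linear* in the ranking error, together with an observable test for a valid cut.

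**Computational barriers.** Diakonikolas et al. (2023) prove statistical-query and low-degree lower bounds for rare Gaussian halfspaces with label noise. We reduce their passive problem to the bandit problem.

*Table 1: Guarantees for monotone links, showing dependence on the horizon.*

| Work | Residual law | Link | Shift | Time | Regret |
|---|---|---|---|---|---|
| Kang et al. (2026) | Known smooth density | Fixed, informative | None | Polynomial | $\sqrt T$ |
| Anonymous (2027) | Gaussian | Fixed, informative | Hidden | Polynomial | $\mathrm{polylog}\,T$ |
| Exp4 | Arbitrary | Adversarial | Hidden | Exponential | $\sqrt T$ |
| Theorem 2 | Arbitrary, unknown | Adversarial | Observed | Polynomial | $T^{\alpha_K}$ |
| Proposition 1 | Gaussian | Adversarial | Hidden | Polynomial | $\sqrt T$ |

## 3 Problem setup

Let $\mathcal F_{t-1}$ denote the past. The residuals in (1) are independent of it and of each other. They have an unknown law $P$ on $\mathbb R^d$ with $\mathbb E\|Z\|\le M$. The shift $S_t$ and a nondecreasing $L$-Lipschitz link $f_t:\mathbb R\to[0,1]$ are $\mathcal F_{t-1}$-measurable.

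The learner knows $L,M\ge1$ and sees $S_t$ and the $K\ge2$ candidates. It chooses $A_t$ and receives $Y_t\in[0,1]$. Given everything up to this choice, $Y_t$ has mean $f_t(\theta_\star^\top X_{t,A_t})$, where $\|\theta_\star\|=1$. The pseudo-regret is
$$R_T=\sum_{t=1}^T\Big[\max_a f_t(\theta_\star^\top X_{t,a})-f_t(\theta_\star^\top X_{t,A_t})\Big].$$
Running time counts arithmetic operations. The notation $\widetilde O$ hides powers of $\log(dKLMT)$, and $T$ exceeds an absolute constant.

**Normalization.** For the upper bound, subtract $S_t$ and absorb it into $f_t$. With probability at least $1-1/T$, all residuals have norm at most $KMT^2$. We may condition $P$ on this ball at an expected cost of at most one. After rescaling and replacing $L$ by $LKMT^2$, we have $S_t=0$ and $\|Z\|\le1$.

The learner attaches an independent uniform mark $\zeta\in[0,1]$ to each candidate. For any $w\in\mathbb R^d$, let $\prec_w$ be the lexicographic order on $(w^\top x,\zeta)$. We also write $P$ for the marked law.

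## 4 A distribution-free moment for ranking errors

This section is deterministic. We are given $n\le T$ points $x_i$ in the unit ball, with distinct marks and labels $y_i\in[0,T]$. For an unknown nondecreasing $L$-Lipschitz $f:\mathbb R\to[0,1]$, put $a_i=\theta_\star^\top x_i$ and $f_i=f(a_i)$. The ranking error of $w$ is
$$\mathrm{Inv}(w)=\sum_{i\prec_w j}(f_i-f_j)_+ .$$
Set
$$\lambda=(dLT)^{-4},\quad \beta=\lceil2(d+1)\log(1+2T/\lambda)\rceil,\quad J=\lceil8\beta\log T\rceil,\quad \kappa=51200\beta^3 .$$
Call a set *simple* if it is defined by a Boolean formula in at most $c_0J$ polynomial inequalities of degree at most two in $(x,\zeta)$, counted with repetition. Here $c_0$ is a sufficiently large absolute constant. We assume only that, for a known $\nu\ge1$,
$$\Big|\sum_{i\in S}(y_i-f_i)\Big|\le\nu\qquad\text{for every simple }S.\tag{3}$$

**Theorem 1 (Ranking certificate).** *Given $w$ and data satisfying (3), a procedure running in time $\mathrm{poly}(T,d,\log L)$ either passes or returns a vector $G$. If it passes, then $\mathrm{Inv}(w)\le\widetilde O(d^8)\,n\nu$. If it returns $G$, then*
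$$w^\top G\le0,\qquad \theta_\star^\top G\ge\frac{\|G\|}{2LT^3}>0.\tag{4}$$

**Cores and heads.** A misordered pair may have almost equal indices, so it need not affect a linear moment. However, every point ranked between the two is misordered with at least one of them. We therefore find subsets in which the intermediate points have widely spread indices.

**Lemma 1 (Core).** *From any ordered subset $S$ with $|S|\ge4\beta$, one can efficiently compute a core $C$, the intersection of $S$ with an ellipsoid, such that $|C|\ge|S|/2$. Let the head $B$ be the first, or the last, $\lfloor|S|/(4\beta)\rfloor$ points of $C$. If $|\tau|\le1$ and $\max_C|a_i-\tau|\ge1/(2LT)$, then*
$$\frac1{|C|}\sum_{i\in C\setminus B}|a_i-\tau|\ge\frac1{2\beta}\max_{i\in C}|a_i-\tau|.$$

To *peel* $S$, delete its head and repeat until fewer than $4\beta$ points remain. Since $|B|\ge|S|/(8\beta)$, this produces at most $J$ heads.

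**The moment.** Suppose that every point of $S$ precedes every point of $S'$ under $\prec_w$, and that both sets are described by $O(J)$ inequalities. Peel $S$ from the front and $S'$ from the back. Take a head and its core from each, say $(B,C)$ and $(B',C')$, and let $D=(C\cup C')\setminus(B\cup B')$. Give points of $C$ weight $q_i=1/|C|$ and points of $C'$ weight $q_i=1/|C'|$.

For $u\in\mathbb R^d$, list $B$, then $D$, then $B'$, sorting each group by $\prec_u$. Let $h$ be the $q$-weighted isotonic regression of $y$ along this list. Define
$$G(u)=\sum_{i\in C\cup C'}q_i(y_i-h_i)x_i,\qquad I=\frac1{|B||B'|}\sum_{i\in B,\,j\in B'}(f_i-f_j)_+,\qquad \eta=\frac{\nu}{|C|}+\frac{\nu}{|C'|}.$$
Let $\sigma=\max a_i-\min a_i$, taken over $C\cup C'$.

**Lemma 2 (Isotonic moment).** *If $I\ge1/T$, then $\sigma\ge1/(LT)$ and, for every $u$,*
$$\theta_\star^\top G(u)\ge\sigma\,(I/\kappa-3\eta).$$

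Isotonic regression also gives $w^\top G(w)\le0$. Thus $G(w)$ is a valid cut when $I$ is large. Since $I$ is unobserved, the procedure uses Lemma 2 twice. It first searches over $u$ for two sets whose label averages are visibly misordered. It then peels those sets to find heads for which $I$ is provably large. Appendices A.1–A.3 give the proofs.

## 5 Certificate epoch algorithm and regret

The learner restarts on epochs of doubling length. In Algorithm 1 and Lemma 3, $T$ is the length of the current epoch. The preceding epoch supplies at least $T$ independent marked residuals. Let $\widehat U_w(x)$ be the fraction of them that precede $x$ under $\prec_w$.

**Algorithm 1 (One epoch).** Set $m=T^{-1/(3K-2)}$ and take $\nu$ from Lemma 3. Maintain an ellipsoid with center $w$, initially the ball of radius two. In each round:

1. Let $x_t$ be the first candidate, and put $\widehat U=\widehat U_w(x_t)$.
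2. If $\widehat U\le m$, *probe* with probability $m^{K-1}$ by playing $x_t$. Whenever there is no probe, play the last candidate under $\prec_w$.
3. Record $(x_t,y_t)$, where
$$y_t=\begin{cases}Y_t\mathbf 1\{\text{probe}\}/m^{K-1},&\widehat U\le m,\\ Y_t\mathbf 1\{A_t=1\}/\widehat U^{K-1},&\widehat U>m.\end{cases}$$
4. Apply Theorem 1 to the records collected since $w$ last changed. If it returns $G$, perform an ellipsoid update that retains $\{w':(w'-w)^\top G\ge0\}$.

**Lemma 3 (Averaged links).** *Suppose $\sqrt T\ge cK^2d\log T$ for a large absolute constant $c$. There is $\nu=\widetilde O(Kd^3T^{\alpha_K})$ such that the following holds with probability $1-O(1/T)$. For every interval of rounds, with average link $\bar f$, and every simple $S$,*
$$\Big|\sum_t\big(y_t-\bar f(\theta_\star^\top x_t)\big)\mathbf 1_S(x_t)\Big|\le\nu,\qquad\Big|\sum_t\big(\mathbf 1_S(x_t)-P(S)\big)\Big|\le\nu .$$

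The average of monotone links is monotone, and ranking error is linear in the link. Each *phase*, meaning a stretch with constant $w$, can therefore be treated as having one link. Theorem 1 bounds its regret, and (4) bounds the number of phases.

**Theorem 2 (Distribution-free regret).** *For every instance of Section 3, the algorithm runs in time $\mathrm{poly}(T,d,K,\log(LM))$ and satisfies*
$$\mathbb ER_T\le\widetilde O\big(K^3d^{13}\,T^{(2K-2)/(3K-2)}\big).$$

For $K=2$, the horizon exponent is unconditionally optimal, because a two-point law $P$ embeds the ordinary two-armed bandit.

**Hidden Gaussian shifts.** For Gaussian residuals, the tangent moment of Anonymous (2027) can supply the cuts directly.

**Proposition 1.** *If $P=\mathcal N(0,I_d)$, a polynomial-time learner that does not observe $S_t$ has $\mathbb ER_T\le\widetilde O(Kd^{5/2}\sqrt T)$ for all predictable links and shifts.*

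## 6 A computational obstruction for $K\ge3$

Let $\Phi(-\tau)=p$, where $\Phi$ is the standard normal distribution function. Consider samples $(z,y)$ with $z\sim\mathcal N(0,I_k)$ and $y\in\{0,1\}$.

- Under the *planted* law, $\Pr(y=1\mid z)=(1+\mathbf 1\{v^\top z>\tau\})/3$ for a hidden, uniformly random unit vector $v$.
- Under the *null* law, $y$ is independent of $z$ and has mean $(1+p)/3$.

**Hypothesis 1.** *Fix any $\varepsilon>0$ and let $k=\lceil p^{-\varepsilon}\rceil$. No randomized $\mathrm{poly}(1/p)$-time test using $p^{-2+\varepsilon}$ samples distinguishes these laws with error probabilities tending to zero as $p\to0$.*

The hypothesis is unproved. Its support comes from Diakonikolas et al. (2023). For fixed $c\in(0,1/2)$ and $p\ge2^{-O(k^c)}$, they show that statistical-query learners need either $2^{\Omega(k^c)}$ queries or the accuracy of $\widetilde\Omega(k^{1/2-c}/p^2)$ samples. They obtain a similar bound for low-degree tests. Without time constraints, $\widetilde O(k/p)$ samples suffice.

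**Theorem 3 (Optimality of the exponent).** *Assume Hypothesis 1, and fix $K\ge3$, $a<\alpha_K$ and $c>0$. No learner running in time $\mathrm{poly}(d,T)$ has $\mathbb ER_T\le cd^cT^a$ on all instances with $L,M\le d$. This holds even with no shifts, a fixed link, Bernoulli rewards, and a known law $P$ mixing one Gaussian with one point mass.*

The point mass is a safe action. Gaussian candidates appear with probability $m$ and are usually worse, but a fraction $p$ of them may be better. Ignoring this possibility risks regret of order $mpT$. Testing it efficiently takes about $p^{-2}$ labels. Those labels are free only in the $m^KT$ rounds that offer no safe action. Equating these three quantities gives (2). Appendix A.6 proves the theorem, allowing the learner to choose adaptively which candidates to label.

## 7 Limitations and conclusion

Independent candidates and a common monotone ordering suffice for efficient learning. Under Hypothesis 1, the best polynomial-time exponent is exactly $(2K-2)/(3K-2)$, while the statistical exponent is $1/2$.

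Theorem 2 is unconditional, but it assumes bounded rewards and observed shifts. We cover hidden shifts only for Gaussian residuals, and the general hidden case remains open. The polynomial in $d$ is large, and we make no claim of practical efficiency. Our bounds are worst-case and do not replace the logarithmic rates available for informative Gaussian instances.

## A Proofs

We use four standard facts.

- **Ellipsoids** (Grötschel et al., 1988). Starting from a ball of radius $R$, at most $O(d^2\log(R/r))$ central cuts can retain a fixed ball of radius $r$ inside it.
- **VC classes** (Haussler, 1995; Boucheron et al., 2005). A class of VC dimension $V$ has a $1/T$-net in $L^1(P)$ of size $e^{O(V\log T)}$. For $n\le T$ independent draws, with probability $1-T^{-3}$, the count of every set $S$ is within $O(\sqrt{nP(S)V\log T}+V\log T)$ of its mean.
- **Freedman's inequality** (Freedman, 1975). A martingale with increments bounded by $b$ and total conditional variance at most $s^2$ is $O(s\sqrt\ell+b\ell)$ in absolute value with probability $1-2e^{-\ell}$.
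- **Isotonic regression.** Prefix sums of $q_i(y_i-h_i)$ are nonnegative and vanish at the end of each level set of $h$. Summation by parts gives
$$\sum_iq_i(y_i-h_i)s_i\le0\quad\text{for every nondecreasing sequence }s.\tag{5}$$

### A.1 Cores: proof of Lemma 1

Put $\tilde x=(x,1)$ and $\Sigma(C)=\lambda I_{d+1}+\sum_{i\in C}\tilde x_i\tilde x_i^\top$. Start from $C=S$. While some $i\in C$ has $\tilde x_i^\top\Sigma(C)^{-1}\tilde x_i>\beta/|S|$, delete it.

Each deletion multiplies the determinant by at most $e^{-\beta/|S|}$. The determinant stays between $\lambda^{d+1}$ and $(\lambda+2T)^{d+1}$, so there are at most $|S|/2$ deletions. Because $\Sigma(C)$ decreases, deleted points also violate the final inequality. Hence $C$ is the intersection of $S$ with one ellipsoid.

Let $r=\max_C|a_i-\tau|$. Cauchy–Schwarz in the norm defined by $\Sigma(C)$ gives
$$r^2\le\frac\beta{|S|}\Big(2\lambda+\sum_C(a_i-\tau)^2\Big)\le2\beta\lambda+\frac{r^2}4+\frac{\beta r}{|C|}\sum_{C\setminus B}|a_i-\tau|.$$
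For $r\ge1/(2LT)$, the choice of $\lambda$ gives $2\beta\lambda\le r^2/4$. Rearranging proves the claim. ∎

### A.2 The isotonic moment: proof of Lemma 2

Lipschitzness gives $\sigma\ge I/L\ge1/(LT)$. Let $[a_-,a_+]$ be the smallest interval containing the indices on $C\cup C'$. Define the nondecreasing function
$$\psi(c)=\sup\big(\{a_-\}\cup\{s\in[a_-,a_+]:f(s)<c\}\big).$$
Monotonicity of $f$ implies $e_i:=(f_i-h_i)(a_i-\psi(h_i))\ge0$. Put $E=\sum_iq_ie_i$.

The weighted residuals sum to zero on each level set of $h$, so
$$\theta_\star^\top G=\sum_iq_i(y_i-h_i)(a_i-\psi(h_i)).$$
Write $a_i-a_-$ and $\psi(h_i)-a_-$ as integrals of indicators over $[a_-,a_+]$. The indicated sets are halfspaces and suffixes of the list, respectively. By (3), applied within $C$ and $C'$, each has $q$-weighted label error at most $\eta$. Hence
$$E\le\theta_\star^\top G+2\sigma\eta.\tag{6}$$

**Spread of the middle group.** Let $\tau$ be the $q$-weighted mean of $a_i$ on $D$. One of the two cores has $\max|a_i-\tau|\ge\sigma/2$. Lemma 1 gives $\sum_Dq_i|a_i-\tau|\ge\sigma/(4\beta)$, and therefore $\sum_Dq_i(\tau-a_i)_+\ge\sigma/(8\beta)$.

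Set $\rho=\sigma/(64\beta)$ and $D_-=\{i\in D:a_i\le\tau-2\rho\}$. The total weight is two, so $\sigma/(8\beta)\le4\rho+\sigma q(D_-)$. Thus $q(D_-)\ge1/(16\beta)$. In particular, $\tau-\rho\in[a_-,a_+]$.

**High values in the first head.** We bound $N=\sum_Bq_i(f_i-f(\tau))_+$.

If $h_i\le f(\tau-\rho)$, then $\psi(h_i)\le\tau-\rho$, and so $e_i\ge\rho(f_i-f(\tau))_+$. Such points contribute at most $E/\rho$ to $N$.

Any remaining points of $B$ lie in $H=\{i:f(\tau-\rho)<h_i\le h^*\}$, where $h^*=\max_Bh_i$. Suppose there are such points, and put $\Delta=h^*-f(\tau-2\rho)>0$. Whenever $h_i>f(\tau-\rho)$ and $a_i\le\tau-2\rho$, we have $\psi(h_i)\ge\tau-\rho$, and hence
$$e_i\ge\rho(h_i-f_i).\tag{7}$$
Points of $D_-$ follow $B$ in the list, so they have $h_i\ge h^*$. By (7), $\Delta\le16\beta E/\rho$.

For $i\in H$ we have $(h_i-f_i)_+\le\Delta+e_i/\rho$. This follows from (7) when $a_i\le\tau-2\rho$, and from monotonicity otherwise. Since $H$ is an interval made of level sets, $\sum_Hq_i(f_i-h_i)=\sum_Hq_i(f_i-y_i)\le\eta$. Therefore
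$$\sum_Hq_i(f_i-h_i)_+\le\eta+2\Delta+E/\rho .$$
On $B\cap H$ we have $(f_i-f(\tau))_+\le(f_i-h_i)_+ +\Delta$, and $q(B)\le1$. Combining these estimates with (6),
$$N\le\eta+(2+48\beta)E/\rho\le3200\beta^2\big(\theta_\star^\top G/\sigma+3\eta\big).$$

**Low values in the last head.** Reverse the list and replace $(x,y,f(\cdot))$ by $(-x,1-y,1-f(-\cdot))$. This leaves $G$ unchanged, so the same bound holds for $N'=\sum_{B'}q_j(f(\tau)-f_j)_+$.

Finally, $(f_i-f_j)_+\le(f_i-f(\tau))_+ +(f(\tau)-f_j)_+$, and both heads have weight at least $1/(8\beta)$. Thus $I\le8\beta(N+N')\le\kappa(\theta_\star^\top G/\sigma+3\eta)$. ∎

### A.3 Search and certification: proof of Theorem 1

Put $\Gamma=5\beta+(4\kappa+1)J$. A *witness* consists of a number $v$ and sets $W,W'$, with all of $W$ preceding all of $W'$ under $\prec_w$, such that
$$\sum_W(y_i-v)\ge\Gamma\nu,\qquad\sum_{W'}(v-y_j)\ge\Gamma\nu.$$
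We repeatedly use $\|G(u)\|\le2T$ and $\eta\ge1/T$.

**Step 1: a large value of $I$ yields a witness.** Fix a pair of heads and cores. For the isotonic fit defined by $u$, let $\gamma_1,\gamma_2$ be the weighted residual sums over $B$ and $B\cup D$.

Suppose $\max(\gamma_1,\gamma_2)\ge2\Gamma\eta$. The corresponding group boundary then lies inside a level set of $h$, with some value $v$. The part before the boundary has $\sum q_i(y_i-v)\ge2\Gamma\eta$. The part after it has $\sum q_j(v-y_j)\ge2\Gamma\eta$. Intersect each part with whichever of $C,C'$ carries at least half of its sum. Since $\eta\min(|C|,|C'|)\ge\nu$, the resulting sets form a witness.

To find such a $u$, run the ellipsoid method from the ball of radius $LT$. Let $\mathrm{osc}(u)=\max_{i,j\in C\cup C'}u^\top(x_i-x_j)$. At the current center $u$:

- If $\mathrm{osc}(u)>1$, cut using a pair that attains the maximum.
- Otherwise, if $\max(\gamma_1,\gamma_2)\ge2\Gamma\eta$, return the witness.
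- Otherwise, retain $\{u':(u'-u)^\top G(u)\ge0\}$, stopping if $G(u)=0$.

In the third case, adding $0,1,2$ to $u^\top x_i$ on $B,D,B'$ produces a nondecreasing sequence. By (5),
$$u^\top G(u)\le\gamma_1+\gamma_2<4\Gamma\eta.$$

Now assume $I\ge\kappa(8\Gamma+5)\eta$, and put $u_\star=\theta_\star/(2\sigma)$. Then $\mathrm{osc}(u_\star)=1/2$. Lemma 2 gives $\|u_\star\|\le LT/2$ and $u_\star^\top G(u)\ge(4\Gamma+1)\eta$. Both kinds of cut therefore retain the ball of radius $1/(2T^2)$ around $u_\star$. A witness must appear within $O(d^2\log(LT))$ steps. We stop every search after that many steps.

**Step 2: without a witness, the ranking is accurate.** Sort the sample by $\prec_w$ and split it recursively into halves. At each split $(S,S')$, peel both halves and run Step 1 for every pair of heads. Pass if no witness is found.

In that case, every pair of heads satisfies
$$|B||B'|I\le\kappa(8\Gamma+5)\nu(|B|+|B'|).$$
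Pairs involving an unpeeled point contribute at most $4\beta(|S|+|S'|)$. The inversions across the split thus total at most $[J\kappa(8\Gamma+5)\nu+4\beta](|S|+|S'|)$. Summing over the $\lceil\log_2T\rceil$ levels gives $\mathrm{Inv}(w)\le\widetilde O(d^8)n\nu$.

**Step 3: a witness yields a cut.** By (3), every witness found has $0<v<1$. Peel $W$ from the front. The unpeeled points contribute at most $4\beta+\nu\le5\beta\nu$ to $\sum_W(y_i-v)$. The head $B$ with the largest observed sum therefore has $\sum_B(y_i-v)\ge(4\kappa+1)\nu$. By (3), $\sum_B(f_i-v)\ge4\kappa\nu$.

Peeling $W'$ from the back likewise gives a head $B'$ with $\sum_{B'}(v-f_j)\ge4\kappa\nu$. For these new heads and their cores,
$$I\ge4\kappa\nu\big(1/|B|+1/|B'|\big)\ge4\kappa\eta.$$
Return $G=G(w)$. Lemma 2 gives $\theta_\star^\top G\ge\sigma\eta\ge1/(LT^2)$. For $u=w$, the whole list is sorted by $\prec_w$, so (5) gives $w^\top G\le0$. This proves (4).

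**Complexity of the sets.** An interval of $\prec_u$ needs $O(1)$ inequalities. Each peeling step removes from the current set the intersection of an ellipsoid and such an interval, so it adds $O(1)$ inequalities. The procedure nests two peelings and a bounded number of other set operations. All sets to which we applied (3) are therefore simple. There are $O(nJ^2)$ searches, each of polynomial cost. ∎

### A.4 Concentration and regret

**Proof of Lemma 3.** Let $U_w(x)=P(\{x':x'\prec_wx\})$, which is uniform on $[0,1]$ when $x\sim P$. With probability $1-1/T$,
$$\sup_{w,x}|\widehat U_w(x)-U_w(x)|\le\epsilon=O(\sqrt{d\log T/T}).$$
Condition on a reference sample with this property. Since $m\ge T^{-1/4}$, the assumption gives $K\epsilon\le m$.

Given the past and $x_t$, the mean of $y_t$ is $f_t(\theta_\star^\top x_t)$ when $\widehat U\le m$. Otherwise it is this value multiplied by $(U/\widehat U)^{K-1}$. In that case $|U/\widehat U-1|\le\epsilon/\widehat U\le1/K$, and the multiplier is within $2K\epsilon/\widehat U$ of one. Integrating over $U\ge m/2$ gives, for every $S$,
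$$\Big|\mathbb E[y_t\mathbf 1_S(x_t)\mid\mathcal F_{t-1}]-\int_Sf_t(\theta_\star^\top x)\,dP\Big|=O(K\epsilon\log T).$$
Also $\Pr(\widehat U\le m)\le2m$, so
$$\mathbb E[y_t^2\mid\mathcal F_{t-1}]\le2m^{2-K}+e^2\int_{(1-1/K)m}^1u^{1-K}\,du=O(m^{2-K}\log T).$$
Note that $Tm^{2-K}=T^{2\alpha_K}$ and $y_t\le m^{1-K}\le T^{\alpha_K}$.

Quadratic inequalities have VC dimension $O(d^2)$. By Sauer's lemma, simple sets have VC dimension $V=\widetilde O(d^3)$, as do their pairwise symmetric differences and their intersections with halfspaces.

Apply Freedman's inequality to each interval of rounds and each member of a $1/T$-net of simple sets. By the VC bound, replacing a set by its net approximation changes the membership of $O(V\log T)$ sample points. Hence, uniformly over simple sets and intervals of length $n$,
$$\Big|\sum_ty_t\mathbf 1_S(x_t)-n\int_S\bar f(\theta_\star^\top x)\,dP\Big|\le\widetilde O(Kd^3T^{\alpha_K}).$$

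Finally, $\bar f(\theta_\star^\top x)=\int_0^1\mathbf 1\{\bar f(\theta_\star^\top x)>r\}\,dr$ is an average of halfspace indicators. The VC bound is uniform over these halfspaces, so it applies even though $\bar f$ is random. It lets us replace $n\int_S\bar f\,dP$ by the empirical sum, at cost $\widetilde O(\sqrt{VT}+V)$. It also gives the lemma's second inequality. ∎

**Proof of Theorem 2.** Consider one epoch. If the assumption of Lemma 3 fails, its regret is at most $T\le\widetilde O(K^2d)\sqrt T$. Otherwise, define
$$\mathcal L(w,f)=\mathbb E\big[(f(\theta_\star^\top Z)-f(\theta_\star^\top Z'))\,\mathbf 1\{Z\prec_wZ',\ \theta_\star^\top Z>\theta_\star^\top Z'\}\big]$$
for independent $Z,Z'\sim P$. Greedy regret is at most the sum of the reward gaps over misordered pairs of candidates. A probe has probability at most $2m^K$. The conditional regret in round $t$ is therefore at most $K^2\mathcal L(w,f_t)+2m^K$.

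Work on the event of Lemma 3. By (4), every cut retains the ball of radius $1/(2LT^3)$ around $\theta_\star$. There are thus $\widetilde O(d^2)$ phases.

Take the $n$ rounds of a phase up to its last pass. This omits at most one round. Since $\mathcal L$ is linear in the link,
$$\sum_t\mathcal L(w,f_t)=n\mathcal L(w,\bar f)\le\mathrm{Inv}(w)/n+2\nu\le\widetilde O(d^8)\nu .$$
For the first inequality, decompose $\bar f$ into indicators and replace $P$ by the empirical law in one argument at a time. Each section is a simple set, so Lemma 3 applies.

Summing over phases gives $\widetilde O(K^2d^{10})\nu+2m^KT$, where $m^KT=T^{\alpha_K}$. The failure event adds $O(1)$ in expectation. The sum over epochs is geometric. ∎

### A.5 Hidden Gaussian shifts: proof of Proposition 1

Let $H_t$ be the selected candidate minus the mean of the candidates, and put $W_t=H_tY_t/(1-1/K)$. Let $\mu_t\in[0,L]$ be the mean of $f_t'(\theta_\star^\top X_{t,A_t})$ given the past. Anonymous (2027, Theorem 1 and equation (33)) proves two identities by Gaussian integration by parts, which applies equally to Lipschitz links.

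- Under uniform play, $\mathbb E[W_t\mid\mathcal F_{t-1}]=\mu_t\theta_\star$.
- Under greedy play along a unit vector $u$, $\mathbb E[P_uW_t\mid\mathcal F_{t-1}]=\mu_tP_u\theta_\star$, where $P_u=I_d-uu^\top$.

With probability $1-1/T$, the martingale error of these scores on every interval has norm at most $\nu=\widetilde O(\sqrt{dT})$.

**Algorithm.** End a phase when its score sum $G$ reaches norm $4\nu$. The first phase plays uniformly and gives $u_0=G/\|G\|$ within angle $\arcsin(1/4)$ of $\theta_\star$. Then run the ellipsoid method on the disc $\{w:w^\top u_0=1,\ \|w-u_0\|\le1\}$, using feasibility cuts when a center leaves the disc. Play greedily along each feasible center. All these directions make acute angles with $\theta_\star$.

Put $s=\|P_u\theta_\star\|$. At the end of a greedy phase, $w^\top G=0$ and $\theta_\star^\top G\ge s(\|G\|-2\nu)\ge s\|G\|/2$. Moreover $s\ge1/(LT)$, since $s\sum_t\mu_t\ge3\nu$. Each cut retains a ball of radius $1/(2LT)$ in the disc around $\theta_\star/(\theta_\star^\top u_0)$, so there are $\widetilde O(d^2)$ phases. Before a phase ends, $s\sum_t\mu_t\le5\nu$. For the uniform phase, set $s=1$.

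**Regret.** Let $a$ and $a^*$ be the selected and the best residual indices, and let $\psi$ be the density of $a$. The conditional regret and $\mu_t$ are the integrals of $f_t'(\theta_\star^\top S_t+\tau)$ against $r(\tau)=\Pr(a\le\tau<a^*)$ and $\psi(\tau)$, respectively. Since $\int f_t'\le1$, it suffices to prove
$$r(\tau)\le\widetilde O(K)\,s\psi(\tau)+1/T.$$

For some $b=O(\sqrt{\log KT})$, each of the events $a^*-a>sb$ and $a^*>b$ has probability at most $1/T$. This settles $\tau>b$.

The variable $a$ has the law of $\sqrt{1-s^2}\max_{i\le K}g_i+sg_0$ for independent standard normals. It is log-concave, has variance at most one, and stochastically dominates $\mathcal N(0,1)$. Its hazard rate is therefore nondecreasing, and is at least an absolute constant at the median.

If $\tau$ is below the median, then $\psi\le2\psi(\tau)$ to the left of $\tau$. Hence $r(\tau)\le2sb\,\psi(\tau)+1/T$. If $\tau$ lies between the median and $b$, then $\psi(\tau)\gtrsim\Phi(-\tau)\gtrsim\Phi'(\tau)/(1+b)$, while $r(\tau)\le Ksb\,\Phi'(\tau)+1/T$. ∎

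### A.6 The lower bound

We first show that selecting Gaussian points cannot greatly concentrate their projection on an independent random subspace.

**Lemma 4 (Random projection).** *Fix an even $j$, and let $T\to\infty$ with $k\ge T^{\Omega(1)}$, $k\le T$, $jk^2\le\sqrt N$ and $N^j\ge T^{104}$. Let $g\le T^3$ be a probability density relative to $\mathcal N(0,I_N)$. For a uniformly random isometry $Q:\mathbb R^k\to\mathbb R^N$, put $g_Q(z)=\mathbb E[g(x)\mid Q^\top x=z]$. Then, with $\Lambda=(k+1)^{j+1}$ and $z\sim\mathcal N(0,I_k)$,*
$$\mathbb E_Q\mathbb E_z(g_Q(z)-\Lambda)_+\le T^{-4}.$$

*Proof.* Let $\Pi=QQ^\top$. Identify the degree-$i$ Hermite component of $g$ with a symmetric tensor. Conditioning acts on it as $\Pi^{\otimes i}$ (Janson, 1997, Chapter 4). For an independent copy $Q'$,
$$\|\mathbb E\Pi^{\otimes j}\|^2=\|\mathbb E(\Pi\Pi')^{\otimes j}\|\le\mathbb E\|Q^\top Q'\|_F^j\le(jk^2/N)^{j/2}\le T^{-26}.$$
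Here we used Minkowski's inequality and the bound $(j/N)^{j/2}$ on the $j$th moment of each entry of $Q^\top Q'$. For $i\ge j$ we have $\Pi^{\otimes i}\preceq\Pi^{\otimes j}\otimes I$. Since $\|g\|_2^2\le T^3$, the part of $g_Q$ of degree at least $j$ has expected $L^2$ norm at most $T^{-5}$.

The remaining part has at most $(k+1)^j$ Hermite terms. On the cube $\|z\|_\infty\le\log T$, each normalized Hermite polynomial of degree below $j$ is $O(\log^jT)$. The complement of the cube has mass $T^{-\omega(1)}$, and $g_Q\le T^3$. Each coefficient is therefore also $O(\log^jT)$. So the low-degree part is below $\Lambda$ on the cube, and the expectation in the lemma is at most $T^{-5}+T^{-\omega(1)}$. ∎

**Proof of Theorem 3.** Suppose that such a learner exists. We use it to construct a test that violates Hypothesis 1.

*Parameters.* Choose $b$ with $\max(a,0)<b<\alpha_K$. As $p\to0$, set
$$T=\big\lceil p^{-K/((K-1)(1-b))}\big\rceil,\qquad m=\frac{p^{1/(K-1)}}{\log(1/p)},\qquad n=mpT .$$
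Then $n=T^{b-o(1)}$, $m^KT=o(n)$ and $np^2=T^{-\chi+o(1)}$, where $\chi=(2K-2-b(3K-2))/K>0$.

Choose $\varepsilon_1>0$ with $a+c\varepsilon_1<b$, and an even $j\ge104/\varepsilon_1$. Then choose $\varepsilon>0$ with $5\varepsilon<\varepsilon_1$ and $(j+3)\varepsilon<\chi$. Put $N=\lceil T^{\varepsilon_1}\rceil$, $d=N+1$ and $k=\lceil p^{-\varepsilon}\rceil$. Since $1/p\le T$, Lemma 4 applies and $\Lambda n=o(p^{-2+\varepsilon})$. The assumed regret bound is $o(n)$.

*Instances.* Let $\rho=\sqrt{1-\tau^{-2}}$. Replace each test input $z$ by $\rho z+z'/\tau$, with $z'$ a fresh standard Gaussian. Inputs remain standard Gaussian, and the null law is unchanged. The planted label mean becomes
$$\tfrac13\big[1+\Phi(\tau(\rho v^\top z-\tau))\big].$$

Draw $Q$. A candidate is *safe*, equal to $(\tau/\rho,0)$, with probability $1-m$. Otherwise it is *risky*, equal to $(0,x)$ with $x\sim\mathcal N(0,I_N)$. A safe candidate has mean reward $1/2$. A risky candidate has the label law of the test problem at $z=Q^\top x$.

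In the planted case, this is the single-index model with
$$\theta_\star=(1,Qv)/\sqrt2,\qquad f(s)=\tfrac13\big[1+\Phi(\tau(\sqrt2\rho s-\tau))\big].$$
In the null case, take $\theta_\star=(1,0)$ and a piecewise linear link with $f(0)=(1+p)/3$ and $f(\tau/\rho)=1/2$. Both instances have $L,M\le d$ for small $p$.

*Risky selections distinguish the instances.* Under the null, a risky selection costs at least $1/7$ unless all candidates are risky. The expected number of risky selections is at most $7\,\mathbb ER_T+m^KT=o(n)$.

Under the planted law, call a risky candidate *good* if $\rho v^\top Q^\top x\ge\tau+1/\tau$. Its mean reward exceeds $0.6$. By the Gaussian tail asymptotic, a risky candidate is good with probability $(e^{-3/2}+o(1))p\ge p/5$. With probability $1-o(1)$, at least $n/6$ rounds therefore offer a good candidate. By Markov's inequality, with probability $1-o(1)$ the learner plays safe in only $o(n)$ of them.

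Thus declaring "planted" as soon as there are $n/7$ risky selections has vanishing error. It remains to simulate the run until that point with few samples.

*Simulation.* Fix the learner's state at the start of a round. Let $\pi$ be its probability of selecting a risky candidate. Conditional on that event, let $g$ be the density of the selected $x$ relative to $\mathcal N(0,I_N)$. Then $g\le K/\pi$.

If $\pi<T^{-2}$, simulate the round directly and abandon the test upon a risky selection. This has total probability at most $1/T$. Otherwise $g\le T^3$. Let $\omega=\mathbb E_z(g_Q(z)-\Lambda)_+$. If $\omega>T^{-2}$, stop and declare "planted". If not, run the round with fresh candidates, and answer a safe selection with a fair coin. After a risky selection, discard the round and redraw it as follows.

1. Read test samples $(z,y)$, accepting each with probability $\min\{1,g_Q(z)/\Lambda\}$, until one is accepted. This takes at most $2\Lambda$ samples on average. The law of the accepted $z$ is within total variation distance $\omega$ of the law with density $g_Q$.
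2. Insert, at a uniform position, a risky candidate drawn conditionally on $Q^\top x=z$. Draw the other candidates and the learner's coins afresh. Repeat this experiment until the learner selects the inserted candidate, and give it reward $y$.

By Bayes' rule, a trial in step 2 succeeds with probability $\pi g_Q(z)/(Km)$, and the successful trial has the correct conditional law given $z$. Averaged over the accepted $z$, there are at most $2K/\pi$ trials. Acceptance depends only on $z$, so $y$ also has the correct conditional law. Up to its stopping time, the simulation therefore couples with the true run except with probability $O(1/T)$.

Rerunning the learner estimates $\pi$. The experiment in step 2 estimates $g_Q(z)$, and averaging over fresh Gaussian $z$ estimates $\omega$. None of these estimates uses labels. Polynomially many repetitions give accuracy $T^{-10}$ with exponentially small failure probability. Using the estimates changes the thresholds by at most a factor of two and the law of the simulation by $o(1)$.

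*Conclusion.* The expected number of samples is $O(\Lambda n)=o(p^{-2+\varepsilon})$, and the expected time is polynomial. Imposing hard limits on both adds $o(1)$ error.

Under the planted law, stopping because $\omega$ is large gives the correct answer. Under the null law, the true run is independent of $Q$, and so is each $g$. Lemma 4 and Markov's inequality bound the probability of such a stop by $O(T\cdot T^{-4}\cdot T^2)+o(1)=o(1)$. Both error probabilities vanish, contradicting Hypothesis 1. ∎
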